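# Strong Chain Rules for Min-Entropy in Most Orders, but Not in All

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shannon entropy splits among the blocks of a source in every order at once. Min-entropy can be made to split in one prescribed order by revealing, or *spoiling*, a few bits. We ask whether a single spoiling can serve many orders when the number of blocks is large.

For $t$ blocks of $n$ bits, we measure how far the conditional smooth min-entropies of the blocks, after spoiling, fall short of adding up to the Shannon entropy of the source. Suppose that $n^{1+\gamma}\le t\le 2^{n^{1-\gamma}}$ for a constant $\gamma>0$, and that the smoothing parameter is $(\log n)^{-A}$ for a large constant $A$. In one order the loss per block is $O(\log n)$. We prove that on average over all orders the optimal worst-case loss per block is $n/(\log n)^{\Theta(1)}$. For all orders simultaneously it is $\Theta(n)$, whatever is spoiled.

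The upper bound comes from a junta theorem for conditional surprises. The lower bound for random orders uses a new secret-sharing scheme. For every $\gamma>0$, every slice access structure on $w$ parties has a linear scheme with information ratio $\mathrm{poly}(w)$ for secrets of $\mathrm{poly}(w)\,2^{(1/2+\gamma)w}$ bits. Earlier schemes with polynomial ratio used doubly exponentially long secrets.

**Keywords:** chain rule, min-entropy, spoiling knowledge, block sources, juntas, secret sharing

## I. Introduction

### A. One Order vs Many Orders

Let $X=(X_1,\dots,X_t)$, and let $X_{\pi<i}$ denote the blocks that precede block $i$ in an order $\pi$. The identity

$$H(X)=\sum_{i=1}^t H(X_i\mid X_{\pi<i}) \tag{1}$$

holds for all $t!$ orders. For min-entropy it can fail badly already for two blocks. Skórski [Skó17] proposed to restore it by conditioning on a short auxiliary variable $S$, following the spoiling-knowledge method of [BBCM95]. This variable records how surprising each block is given the earlier ones, so it is tied to one order.

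### B. Need for Order-Independent Spoiling

Arguments about Shannon entropy reorder blocks freely and average over orders or subsets. Their min-entropy counterparts, such as sampling lemmas [NZ96; Vad03] and entropy splitting [DFRSS07], have needed separate proofs. For spoiling to be a general substitute for (1), one would like to spoil once and choose the order afterwards.

For a fixed number of blocks this is possible [ANSTV07], because one can afford to track all $2^t$ marginals. Once $t$ exceeds about $\log n$, that costs more than revealing the source. The sources considered in [Skó17] and in the bounded storage model can have far more blocks than this.

### C. Our Contribution

We study the *loss*

$$L_\pi=H(X)-\mathbb E_{s\leftarrow S}\sum_{i=1}^t H_\infty^\eta(X_i\mid X_{\pi<i},S=s).$$

It accounts both for the entropy given away by $S$ and for the error in the chain rule. Since $H(X)\ge H_\infty(X)$, a small loss also means that the blocks share almost all the min-entropy of $X$.

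**Theorem (Informal: the price of a strong chain rule).** *Let $n^{1+\gamma}\le t\le 2^{n^{1-\gamma}}$ and $\eta=(\log n)^{-A}$, where $\gamma>0$ is a constant and $A$ is a large constant. For the worst source and the best spoiling, the loss per block is*

- *(a) $O(\log n)$ in one prescribed order;*
- *(b) between $n/(\log n)^{O(1)}$ and $n/(\log n)^{1/2-o(1)}$ on average over all orders;*
- *(c) $\Theta(n)$ in the worst order.*

Part (a) is essentially known. Parts (b) and (c) are new, and the precise statements are Theorems 1–3. In this range, one spoiling gives a chain rule with vanishing relative loss in almost every order. For some sources no spoiling does so in every order, although each order separately is cheap. The lower bounds hold for flat sources and for randomized spoiling of any length.

#### 1) Our Tools

*a) Juntas.* Fix an outcome $x$ and a block $i$, and view the surprise of $x_i$ given $x_I$ as a function of the set $I$. On average, its influences are controlled by the derivative of a conditional entropy. A slightly smoothed version therefore has a short Fourier description, and we spoil that description. We adapt Friedgut's argument [Fri98] to these real-valued, non-monotone functions. The link between entropy derivatives and influences is familiar from erasure coding [KKM+17].

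*b) Switches.* We build sources with many hidden bits, each of which decides whether some block is fresh or predictable in some order. Spoiling these bits costs entropy, and leaving them hidden costs min-entropy. For (c) we sweep a lattice in many directions, using points in convex position as in [Beh46]. For (b) the hidden bits describe an access structure.

### D. Related Works

Chain rules with a hint, for a prescribed order, appear in [D+15; Skó17]. König and Renner [KR11] split min-entropy in a prescribed order in the presence of quantum side information. Marwah and Dupuis [MD24] treat the opposite direction, recombining smooth block entropies into a bound for the whole source. Alon, Newman, Shen, Tardos and Vereshchagin [ANSTV07] partition a $t$-dimensional set into polylogarithmically many parts that are nearly uniform in all projections, with an exponent depending on $t$. We know of no earlier result giving a loss of $o(tn)$ in most orders when $t$ is polynomial in $n$, or excluding it for all orders.

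### E. Applications

A *slice* on $w$ parties authorizes all sets larger than some size $k$, no smaller sets, and an arbitrary family of $k$-sets. Slices have schemes whose shares are only $\mathrm{poly}(w)$ times longer than the secret [ABFNP19], building on [AA18]. For $k\approx w/2$ these schemes use secrets of doubly exponential length. For one-bit secrets, the optimal size of linear schemes is $2^{w/2\pm o(w)}$ [ABFNP19], and this now holds for general access structures too [Nir26].

Theorem 4 achieves a polynomial ratio for slices with a linear scheme of total size $\mathrm{poly}(w)\,2^{(1/2+\gamma)w}$. The exponent $1/2$ is optimal for linear schemes over fields of polynomial size.

### F. Organization

Section II fixes definitions, and Section III collects lemmas. Section IV proves the bounds on the loss. Section V constructs the secret-sharing scheme, independently of Sections III and IV. Section VI lists what remains open.

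## II. Preliminaries

### A. Basic Notation

Logarithms are binary, and $z_+=\max(z,0)$. A *source* is a random variable $X=(X_1,\dots,X_t)$ with blocks in $\{0,1\}^n$. It is *flat* if it is uniform on its support. We write $X_I=(X_i)_{i\in I}$.

The *surprise* of $a$ given $b$ is $\iota(a|b)=-\log\Pr[A=a\mid B=b]$. Thus $\iota(A|B)$ is a random variable with mean $H(A|B)$. Mutual information is written $\mathrm I(\cdot\,;\cdot)$.

### B. Entropies

**Definition 1 (Conditional min-entropy [DORS08]).** For $A$ with values in $\{0,1\}^n$, the worst-case and average min-entropies are

$$H_\infty(A|B)=\min_{a,b}\iota(a|b),\qquad \widetilde H_\infty(A|B)=-\log\sum_b\max_a\Pr[A=a,B=b],$$

with the minimum taken over the support. Their smooth versions $H^\eta_\infty$ and $\widetilde H^\eta_\infty$ are the suprema over pairs $(A',B')$, on the same alphabets, within statistical distance $\eta$ of $(A,B)$.

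We always have $0\le H_\infty^\eta\le\widetilde H_\infty^\eta\le n$.

**Definition 2 (Loss).** A *spoiling* is any finitely valued random variable $S$ jointly distributed with $X$. Its loss $L_\pi$ is given by the formula in Section I-C, where each min-entropy is computed in the distribution conditioned on $S=s$. Using $\widetilde H^\eta_\infty$ instead defines $\widetilde L_\pi$. Random orders are independent of $(X,S)$.

Since $\widetilde L_\pi\le L_\pi$, we prove upper bounds for $L_\pi$ and lower bounds for $\widetilde L_\pi$.

### C. Fourier Expansions

A *$p$-random* subset of a finite set $V$ contains each element independently with probability $p$. Under this measure the functions

$$\chi^p_T(I)=\prod_{j\in T}\frac{\mathbf 1[j\in I]-p}{\sqrt{p(1-p)}},\qquad T\subseteq V,$$

form an orthonormal basis. We write $\hat f(T)$ for the coefficients of $f$ and $f^{\le k}$ for its part of degree at most $k$. We put $D_jf(I)=f(I\cup\{j\})-f(I\setminus\{j\})$.

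For $p\in[\delta,1-\delta]$, hypercontractivity [O'D14, Theorem 10.21] gives $\|f\|_4\le(3/\delta)^{k/2}\|f\|_2$ whenever $f$ has degree at most $k$. By Hölder's inequality, every $f$ therefore satisfies

$$\|f^{\le k}\|_2^2\le(3/\delta)^k\|f\|_{4/3}^2. \tag{2}$$

### D. Secret Sharing

In a *linear scheme* over $\mathbb F_q$, the shares are linear functions of a secret in $\mathbb F_q^\ell$ and of an independent uniform vector. Authorized sets determine the secret. The shares of any other set are independent of it. The *information ratio* is the largest share length divided by $\ell$.

For $q>w$, Shamir's scheme [Sha79] realizes any threshold on $w$ parties with ratio one.

## III. Auxiliary Lemmas

Extra conditioning can increase a surprise, but large increases are rare.

**Lemma 1 (Changes of surprise).** *Let $Z=\iota(A|B)-\iota(A|B,C)$, so that $\mathbb EZ=\mathrm I(A;C|B)$. Then*

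$$\mathbb E\,2^{-Z}\le1,\qquad \mathbb EZ_+\le\mathbb EZ+1,\qquad \mathbb E\min(Z^2,|Z|)=O(\mathbb EZ).$$

*Proof.* We have $\mathbb E2^{-Z}\le\sum_{a,b,c}\Pr[b,c]\Pr[a|b]=1$. The second bound follows from $z_+\le z+2^{-z}$. The third follows from $z\ln2+2^{-z}-1\ge c\min(z^2,|z|)$, which holds for an absolute constant $c>0$. ∎

The next lemma bounds smooth min-entropy from both sides.

**Lemma 2 (Smooth min-entropy and surprise).** *Let $A$ take values in $\{0,1\}^n$.*

- *(a) If $k\le n$ and $\Pr[\iota(A|B)<k]\le\eta$, then $H^\eta_\infty(A|B)\ge k$.*
- *(b) For every event $E$ of positive probability,*

$$\Pr[E]\cdot\big(\widetilde H^\eta_\infty(A|B)-H(A|B,E)\big)\le\eta n+1.$$

*Proof.* (a) For each $b$, cut the conditional probabilities down to $2^{-k}$ and move the excess to values below this level. There is room because $k\le n$. The total mass moved is at most $\eta$.

(b) Let $(A',B')$ be $\eta$-close to $(A,B)$, and put $k=\widetilde H_\infty(A'|B')$. Let $Q(a|b)=\Pr[A=a\mid B=b,E]$, or $0$ where this is undefined. The function $\phi=(k+\log Q)_+$ takes values in $[0,n]$ and is at most $2^kQ$. Hence

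$$\Pr[E]\,\big(k-H(A|B,E)\big)\le\mathbb E\phi(A,B)\le\eta n+2^k\,\mathbb E\,Q(A'|B')\le\eta n+1.\qquad∎$$

The following is the one-order result of [Skó17], in the form we need. The proof there treats conditioning on $S$ as a constant shift of each conditional surprise, which need not hold. We therefore include the standard backward pigeonholing argument.

**Lemma 3 (One order).** *For every source and order $\pi$ there is a function $S$ of $X$, of $O(t\log 2n)$ bits, with $L_\pi=O(t\log 2n)$. This holds even for $\eta=0$.*

*Proof.* Let the order be $1,\dots,t$. For $i=t,\dots,1$ define $S_i=(a_i,b_i)$ as follows. Put $a_i=\min(\lfloor\iota(X_i|X_{<i},S_{>i})\rfloor,2n)$. Let $b_i$ be the integer part of the min-entropy of $X_i$ given the actual value of $(X_{<i},S_{>i},a_i)$.

This triple determines all of $S$, so $H_\infty(X_i|X_{<i},S=s)\ge b_i$. If $a_i<2n$, the nonzero probabilities of $X_i$ given the triple differ by a factor of at most two, so their Shannon entropy is at most $b_i+2$. Also $\Pr[a_i=2n]\le2^{-n}$. Thus $\sum_i\mathbb Eb_i\ge H(X|S)-3t$, and $L_\pi\le H(S)+3t$. ∎

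Next comes a variant of Friedgut's argument in which small derivatives are charged only quadratically.

**Lemma 4 (Few coordinates matter).** *Consider $p$-random subsets of $V$, with $p\in[\delta,1-\delta]$. Let $f:2^V\to[0,1]$ satisfy*

$$\Phi(f):=\sum_{j\in V}\mathbb E\min\big(n(D_jf)^2,\,|D_jf|\big)\le W.$$

*For every integer $k\ge1$ and every $\tau>0$ there is $U\subseteq V$ with $|U|\le W/\tau$ and*

$$\sum_{|T|\le k,\;T\not\subseteq U}\hat f(T)^2\le\frac{2W}{n}+2(3/\delta)^kW\sqrt\tau.$$

*Proof.* Write $D_jf=a_j+b_j$, where $a_j=D_jf\cdot\mathbf 1[|D_jf|\le1/n]$. Then $\sum_j\|a_j\|_2^2\le W/n$ and $\sum_j\|b_j\|_1\le W$. Let $U=\{j:\|b_j\|_1>\tau\}$.

Since $\sqrt{p(1-p)}\,D_jf=\sum_{T\ni j}\hat f(T)\chi^p_{T\setminus\{j\}}$, the sum to be bounded is at most

$$\sum_{j\notin U}\|(D_jf)^{\le k}\|_2^2\le2\sum_j\|a_j\|_2^2+2(3/\delta)^k\sum_{j\notin U}\|b_j\|_{4/3}^2,$$

where we used (2). As $|b_j|\le1$, for $j\notin U$ we have $\|b_j\|_{4/3}^2\le\|b_j\|_1^{3/2}\le\sqrt\tau\,\|b_j\|_1$. ∎

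Both lower bounds use the following kind of source.

**Definition 3 (Switched source).** A source has *$m$ switches* if:

- it determines a uniform string $J\in\{0,1\}^m$;
- given $J=j$, its blocks are injective encodings of linear functions of a uniform vector over a finite field.

Block $i$ *reads switch $e$ with gap $g>0$* in the order $\pi$ if $H(X_i\mid X_{\pi<i},J=j)=g\,j_e$ for every $j$.

**Lemma 5 (Each switch costs half a bit).** *Let $X$ have $m$ switches, and let $\pi$ be a random order with any distribution. Suppose that each switch is read with gap $g$ with probability at least $6/g$. Then every spoiling satisfies*

$$\mathbb E_\pi\widetilde L_\pi\ge m/2-3t(\eta n+1).$$

*Proof.* Put $\xi=\eta n+1$. Let $\epsilon_e=\mathbb E_s\min_b\Pr[J_e=b\mid S=s]$ be the error in guessing $J_e$ from $S$. Fix $\pi$ and $i$, and write $P=X_{\pi<i}$ and $k_s=\widetilde H^\eta_\infty(X_i|P,S=s)$.

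Suppose that block $i$ reads $e$ with gap $g$. For a given $s$, put

$$\alpha_b=\Pr[J_e=b\mid S=s],\qquad \mu=\min(\alpha_0,\alpha_1),$$

$$H_b=H(X_i|P,S=s,J_e=b),\qquad G=H(X_i|P,J,S=s,J_e=1).$$

Entropies conditioned on null events are taken to be zero. Clearly $G\le H_1$. By linearity, $X_i$ has $2^g$ possible values once $P$ and $J$ are fixed with $J_e=1$. Hence also $G\le g$.

Lemma 2(b) gives $\alpha_b(k_s-H_b)\le\xi$ for both $b$. The weights $\alpha_0+\mu\le2\alpha_0$ and $\alpha_1-\mu\le\alpha_1$ are nonnegative and sum to one. Therefore

$$\begin{aligned}k_s&\le(\alpha_0+\mu)H_0+(\alpha_1-\mu)H_1+3\xi\\&\le H(X_i|P,S=s)+\alpha_0H_0+\alpha_1(g-G)-\mu g+3\xi.\end{aligned}$$

When $J_e=0$, the pair $(P,J)$ determines $X_i$. It follows that

$$\mathbb E_s\,\alpha_0H_0\le \mathrm I(X_i;J|P,S),\qquad \mathbb E_s\,\alpha_1(g-G)=\mathrm I(X_i;S|P,J).$$

Thus

$$\mathbb E_sk_s\le H(X_i|P,S)+\mathrm I(X_i;J|P,S)+\mathrm I(X_i;S|P,J)-g\epsilon_e+3\xi.$$

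For every other block, the same bound without the term $g\epsilon_e$ follows from Lemma 2(b), with $E$ the whole space.

Sum over $i$ using (1). Since $X$ determines $J$, we have $\mathrm I(X;J|S)=H(J|S)$ and $\mathrm I(X;S)-\mathrm I(X;S|J)=m-H(J|S)$. Averaging over $\pi$ gives

$$\mathbb E_\pi\widetilde L_\pi\ge m-2H(J|S)+6\sum_e\epsilon_e-3t\xi.$$

Finally, $H(J|S)\le\sum_eh(\epsilon_e)$ by Fano's inequality, where the binary entropy satisfies $h(x)\le3x+\log(9/8)\le3x+1/4$. ∎

## IV. Main Result

### A. Chain Rules in Many Orders

**Theorem 1 (One spoiling for most orders).** *There is an absolute constant $C$ with the following property. Let $0<\delta,\eta\le1/8$ and*

$$K=2^{C\delta^{-2}\log^3(1/(\delta\eta))}\log(2t).$$

*For every source there is a function $S$ of $X$, of at most $tK$ bits, such that for a uniformly random order*

$$\mathbb E_\pi L_\pi\le t(\delta n+K).$$

**Remark 1.** For fixed $\delta$ and $\eta$ we spoil $O(t\log t)$ bits, regardless of the block length. Lemma 2(b) gives $L_\pi\ge-t(\eta n+1)$. So by Markov's inequality, all but a fraction $\epsilon$ of the orders have loss at most $t(\delta n+K+\eta n+1)/\epsilon$.

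**Theorem 2 (No spoiling for all orders).** *For every $\gamma>0$ there is $c>0$ with the following property. If $n\ge1/c$, $t\ge n^{1+\gamma}$ and $0\le\eta\le c$, then there are a flat source and a list of at most $n$ orders such that every spoiling has $\widetilde L_\pi\ge c\,tn$ for some order in the list.*

**Theorem 3 (Most orders allow only polylogarithmic savings).** *There is an absolute constant $C$ with the following property. If $n\ge C$, $t\ge\log n$ and $0\le\eta\le(\log n)^{-C}$, then there is a flat source such that every spoiling satisfies, for a uniformly random order,*

$$\mathbb E_\pi\widetilde L_\pi\ge tn/(\log n)^C.$$

**Corollary 1 (Three regimes).** *Fix $\gamma\in(0,1)$ and $A\ge C$, with $C$ as in Theorem 3. Let $n$ be large, $n^{1+\gamma}\le t\le2^{n^{1-\gamma}}$ and $\eta=(\log n)^{-A}$. Then*

- *(a) $\sup_X\inf_SL_\pi=O(t\log n)$ for each $\pi$;*
- *(b) $\dfrac{tn}{(\log n)^C}\le\sup_X\inf_S\mathbb E_\pi L_\pi\le\dfrac{tn(\log\log n)^2}{\sqrt{\log n}}$;*
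- *(c) $\sup_X\inf_S\max_\pi L_\pi=\Theta(tn)$.*

**Corollary 2 (Conditional entropies agree).** *The spoiling of Theorem 1 satisfies*

$$\mathbb E_{\pi,s}\sum_i\big|H(X_i|X_{\pi<i},S=s)-H^\eta_\infty(X_i|X_{\pi<i},S=s)\big|\le t(\delta n+K+2\eta n+2).$$

*The same holds with $\widetilde H_\infty^\eta$ in place of $H^\eta_\infty$.*

*Proof of the corollaries.* For the upper bound in (b), apply Theorem 1 with $\delta=(\log\log n)^2/(2\sqrt{\log n})$. Then $K\le n^{1-\gamma+o(1)}\le\delta n$. The rest of Corollary 1 follows from Lemma 3, Theorems 2 and 3, and $L_\pi\le tn$.

In Corollary 2, each difference $\Delta$ is at least $-(\eta n+1)$ by Lemma 2(b), so $|\Delta|\le\Delta+2(\eta n+1)$. The expected sum of the differences is at most $\mathbb E_\pi L_\pi$. ∎

### B. Spoiling for Most Orders

*Proof of Theorem 1.* If $n\le K$, a constant $S$ suffices, so assume $n>K$. It is enough to obtain loss $O(\delta tn)$ when $1/\delta$ is an integer, because rescaling $\delta$ changes only $C$. Put

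$$\zeta=\eta\delta^3,\qquad W=\frac1{\eta\delta^2},\qquad k=\lceil\delta^{-1}\ln(1/\zeta)\rceil.$$

Generate $\pi$ by sorting independent uniform times $\theta_1,\dots,\theta_t\in[0,1]$. Fix a block $i$ for now, and let $V=[t]\setminus\{i\}$ and $I_p=\{j\in V:\theta_j<p\}$. For $x$ in the support of $X$, define

$$f_x(I)=\frac1n\min\big(\iota(x_i|x_I),n\big),\qquad H_i(p)=\mathbb E_{I_p}H(X_i|X_{I_p}).$$

The polynomial $H_i$ is nonincreasing on $[0,1]$ and takes values in $[0,n]$ there. We have

$$\sum_i\int_0^1H_i(p)\,dp=H(X),\qquad n\,\mathbb Ef_X(I_p)\ge H_i(p)-1. \tag{3}$$

The identity is (1). The inequality holds because $\mathbb E(\iota-n)_+\le\mathbb E2^{\iota-n}\le1$.

Let $p$ range over the grid $\{\delta,2\delta,\dots,1-3\delta\}$.

**Claim 1 (A density with small influences).** *There is $p'\in[p+\delta,p+2\delta]$ such that $\mathbb E\,\Phi(f_X)=O(1/\delta)$, where $\Phi$ is computed for $p'$-random sets.*

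*Proof.* By the mean value theorem, some $p'$ in this interval satisfies

$$\frac n\delta\ge-H_i'(p')=\sum_{j\in V}\mathbb E_{I_{p'}}\,\mathrm I(X_i;X_j\mid X_{I_{p'}\setminus\{j\}}).$$

Let $Z=\iota(X_i|X_{I\setminus\{j\}})-\iota(X_i|X_{I\cup\{j\}})$. Truncation does not increase differences, so $n|D_jf_X(I)|\le|Z|$. Hence

$$\min\big(n(D_jf_X(I))^2,|D_jf_X(I)|\big)\le\min(Z^2,|Z|)/n.$$

Now apply Lemma 1, average over $I$ and sum over $j$. ∎

Our estimate of the surprise is its expected value after some more blocks are revealed:

$$g_x(I)=\mathbb E\,[f_x(I_{p'})\mid I_p=I].$$

**Claim 2 (The estimate has a short description).** *To each $x$ one can assign a function $g^*_x:2^V\to[0,1]$, described by $b=2^{O(k^2\log(1/\delta))}\log(2t)$ bits, so that*

$$\Pr\big[|g_X(I_p)-g_X^*(I_p)|>\delta\big]=O(\eta\delta).$$

*Proof.* By Claim 1, $\Phi(f_X)>W$ has probability $O(\eta\delta)$. For such $x$ put $g_x^*=0$. Consider any other $x$.

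A computation in one coordinate gives $\mathbb E[\chi_T^{p'}(I_{p'})\mid I_p]=\rho^{|T|}\chi^p_T(I_p)$, where

$$\rho^2=\frac{p(1-p')}{p'(1-p)}\le1-\delta.$$

Thus $g_x=\sum_T\rho^{|T|}\hat f_x(T)\chi_T^p$, with $\hat f_x$ computed at density $p'$. The terms with $|T|>k$ have total squared norm at most $(1-\delta)^k\le\zeta$.

Apply Lemma 4 with $\tau=(\zeta(\delta/3)^k/W)^2$. Since $n>K\ge W/\zeta$, the terms with $|T|\le k$ and $T\not\subseteq U$ have total squared norm at most $4\zeta$. Moreover $|U|\le W/\tau=2^{O(k\log(1/\delta))}$.

At most $N=(W/\tau+1)^k$ terms remain, with coefficients in $[-1,1]$. Round each coefficient to a multiple of $\sqrt{\zeta/N}$, and clip the resulting function to $[0,1]$. This gives $g_x^*$ with $\|g_x-g^*_x\|_2^2=O(\zeta)$. The set $U$ and the rounded coefficients take $b$ bits. Markov's inequality bounds the probability in the claim by $O(\zeta/\delta^2)=O(\eta\delta)$. ∎

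Let $S$ list the descriptions of $g_X^*$ for all blocks $i$ and all grid points $p$. It has at most $tb/\delta$ bits. For $C$ large enough,

$$n>K\ge\frac{b/\delta+1}{\eta\delta^2}. \tag{4}$$

Call block $i$ *early* if $\theta_i\le1-3\delta$. For an early block take $p=\delta\lceil\theta_i/\delta\rceil$ and set

$$\kappa_i=n\,(g^*_X(I_p)-3\delta).$$

The number $\kappa_i$ depends only on $S$ and the times $\theta$.

**Claim 3 (The estimate is rarely too high).** *The expected number of early blocks with $\iota(X_i|X_{\pi<i},S)<\kappa_i$ is $O(\eta\delta t)$.*

*Proof.* Let $I=I_{\theta_i}\subseteq I_p$, so that $X_I=X_{\pi<i}$. The event in the claim implies one of the following:

1. $g_X(I_p)<g_X^*(I_p)-\delta$;
2. $\iota(X_i|X_I)<n\,g_X(I_p)-\delta n$;
3. $\iota(X_i|X_I,S)<\iota(X_i|X_I)-\delta n$.

The first has probability $O(\eta\delta)$ by Claim 2.

For the other two, fix $\theta$. The quantity $n\,g_x(I_p)$ is at most an average of $\iota(x_i|x_{I'})$ over supersets $I'$ of $I$, with weights independent of $x$. Jensen's inequality and Lemma 1 give

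$$\mathbb E\,2^{\,n g_X(I_p)-\iota(X_i|X_I)}\le1.$$

So the second event has probability at most $2^{-\delta n}\le\eta\delta$.

By Lemma 1, the third has probability at most $(\mathrm I(X_i;S|X_{\pi<i})+1)/(\delta n)$. These bounds sum over $i$ to at most $(H(S)+t)/(\delta n)$, which is at most $\eta\delta t$ by (4). ∎

Given $(\theta,s)$, call an early block *bad* if the event of Claim 3 has conditional probability greater than $\eta$. The expected number of bad blocks is $O(\delta t)$. Every other early block satisfies $H^\eta_\infty(X_i|X_{\pi<i},S=s)\ge\kappa_i$ by Lemma 2(a).

Since $p'\le\theta_i+3\delta$, Claim 2 and (3) give $\mathbb E[\kappa_i\mid\theta_i]\ge H_i(\theta_i+3\delta)-O(\delta n)$. All min-entropies are nonnegative and $\kappa_i\le n$. Therefore

$$\mathbb E\sum_iH_\infty^\eta(X_i|X_{\pi<i},S=s)\ge\sum_i\int_{3\delta}^1H_i(p)\,dp-O(\delta tn)\ge H(X)-O(\delta tn).\qquad∎$$

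### C. The Lower Bound for All Orders

*Proof of Theorem 2.* Fix an integer $d>2/\gamma$. Put $D=\lfloor n/12\rfloor$, $g=\lceil n/2\rceil$ and $R=\lceil D^{1/d}\rceil$. Consider the box

$$Q=\{0,\dots,R-1\}^d\times\{0,\dots,dR^2-1\}.$$

Let $\mathcal Z\subseteq Q$ consist of $D$ points of the form $(a,|a|^2)$, where $|a|$ is the Euclidean norm.

Take independent uniform vectors $U_p\in\mathbb F_2^g$ for $p\in Q+Q$. Take also independent uniform bits $J_{k,z}$ for $k\in Q$ and $z\in\mathcal Z$. Each $U_p$ is an *input block*. For each $k\in Q$ there is an *output block*

$$Y_k=\Big((J_{k,z})_{z\in\mathcal Z},\ \sum_{z\in\mathcal Z}J_{k,z}U_{k+z}\Big).$$

Every block fits in $n$ bits. Together the blocks form an injective function of $(U,J)$, so they are a flat source with $|Q|D$ switches.

**Claim 4 (Each sweep reads new switches).** *For each $z\in\mathcal Z$ there is an order in which every $Y_k$ reads $J_{k,z}$ with gap $g$.*

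*Proof.* Let $z=(a,|a|^2)$. Order $\mathbb Z^{d+1}$ by the linear function $(x,y)\mapsto2\langle a,x\rangle-y$, breaking ties lexicographically. This order $\prec$ is translation invariant. At $(a',|a'|^2)$ the function equals $|a|^2-|a-a'|^2$, so $z$ is the largest element of $\mathcal Z$.

List the inputs according to $\prec$, and insert $Y_k$ immediately before $U_{k+z}$. Given $J$, the outputs preceding $Y_k$ are functions of the inputs preceding $Y_k$. These inputs include $U_{k+z'}$ for every $z'\ne z$ in $\mathcal Z$, and they are independent of $U_{k+z}$. Hence the conditional entropy of $Y_k$ is $g\,J_{k,z}$. ∎

The construction has $t_0\le2^{d+2}|Q|=O_d(n^{1+2/d})$ blocks, so $t_0\le t$ for large $n$. Take $\lfloor t/t_0\rfloor$ independent copies and pad with constant blocks. The result is a flat source with

$$m\ge\frac{t}{2t_0}|Q|D\ge\frac{tD}{2^{d+3}}$$

switches.

Choose $z\in\mathcal Z$ uniformly and order every copy as in Claim 4. Each switch is read with probability at least $1/D\ge6/g$. By Lemma 5, the average loss over these $D$ orders is at least $tD/2^{d+4}-3t(\eta n+1)$. This is at least $c\,tn$ when $c=c(\gamma)$ is small enough. ∎

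### D. The Lower Bound for Most Orders

A random order is unlikely to resemble a sweep. It does pass through a random set of each size, so we attach a switch to every set of one size.

*Proof of Theorem 3.* We use Theorem 4 below with $\gamma=1/4$, and let $C_0$ be its constant. Assume that $n$ is large, and put

$$\nu=\log n,\qquad w=\lfloor\nu-(C_0+2)\log\nu\rfloor,\qquad k=\lfloor w/2\rfloor.$$

Then $n/(2\nu^{C_0+2})\le2^w\le n/\nu^{C_0+2}$.

A uniform secret in Theorem 4 has entropy $\ell\log q\le n^{3/4+o(1)}$. By repeating the scheme independently, we can share a uniform secret of entropy $g$, where

$$\frac{n}{8\nu^{C_0}}\le g\le\frac{n}{4\nu^{C_0}}.$$

The shares and the randomness then take at most $n/4$ bits in total. We pad the randomness so that its length does not depend on the slice.

Choose an independent uniform bit $J_I$ for every $k$-subset $I$ of $[w]$. Share the secret for the slice that authorizes $I$ exactly when $J_I=0$. Form $w+2\le\nu$ blocks:

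- the $w$ shares;
- the secret;
- one block holding $J$, the secret and all the randomness.

Each block fits in $n$ bits. The last one is uniform on its support and determines the others. So the blocks form a flat source with $\binom wk\ge2^w/\nu$ switches.

Take $\lfloor t/(w+2)\rfloor$ independent copies and pad with constant blocks. The number of switches is

$$m\ge\frac{t}{2\nu}\cdot\frac{2^w}{\nu}\ge\frac{tn}{4\nu^{C_0+4}}.$$

A secret block reads $J_I$ with gap $g$ whenever its predecessors within its own copy are exactly the shares in $I$. In a uniformly random order, this has probability

$$\frac1{(w+2)\binom{w+1}{k}}\ge\frac1{\nu\,2^{w+1}}\ge\frac{\nu}{16g}\ge\frac6g.$$

Lemma 5 now gives $\mathbb E_\pi\widetilde L_\pi\ge tn/(8\nu^{C_0+4})-3t(\eta n+1)$. This proves the theorem for large enough $C$. ∎

## V. Applications

**Theorem 4 (Sharing short secrets on slices).** *For every $\gamma>0$ there is $C_0$ with the following property. For every $w\ge2$ there are a prime $q\le w^{C_0}$ and an integer*

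$$1\le\ell\le w^{C_0}\,2^{(1/2+\gamma)w}$$

*such that every slice on $w$ parties has a linear scheme for secrets in $\mathbb F_q^\ell$ whose shares and randomness together have at most $w^{C_0}\ell$ field elements.*

**Remark 2 (The exponent is optimal).** This follows from the usual counting argument [BGW99]. Suppose that the secret and the shares have $N$ coordinates in total. The access structure is determined by a subspace of $\mathbb F_q^N$ and by the owners of the coordinates, which leaves at most $q^{N^2}(w+1)^N$ possibilities. There are $2^{\binom w{\lfloor w/2\rfloor}}$ middle slices. If $q$ and $N/\ell$ are polynomial in $w$, some slice therefore needs $\ell\ge2^{w/2}/\mathrm{poly}(w)$.

*Proof of Theorem 4.* We store the access structure in one matrix, from which each stored bit can be recovered as a multiple of a large identity matrix.

Fix $r\ge3$ with $r/(2r-3)\le1/2+\gamma$. Let $\sigma$ be the least power of two that is at least $(2r^2w)^r$. Put

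$$s=r\sigma,\qquad D=rsw,\qquad \mu=\sigma^{2r-3},\qquad d=\lceil w/\log\mu\rceil\le w,$$

$$v=\binom{D+r-1}{r-1},\qquad \rho=\binom{D-s+r-1}{r-1}.$$

Let $q$ be a prime in $(2D,4D]$, and write $\mathbb F=\mathbb F_q$. All these numbers are polynomial in $w$. Set $\ell=\rho^d$.

We have $\rho/v\ge(1-s/D)^{r-1}\ge1-1/w$ and $v\le(2r^2w\sigma)^{r-1}\le\sigma^r$. Hence

$$v^d\le4\ell,\qquad \ell\le v^d\le(\mu2^w)^{r/(2r-3)}\le\mu\,2^{(1/2+\gamma)w}. \tag{5}$$

**Claim 5 (Isolating one matrix out of $\mu$).** *For $c\in[\mu]$ and $\lambda\in\mathbb F^*$ there are matrices $M_c\in\mathbb F^{v\times v}$, $A_c(\lambda)\in\mathbb F^{\rho\times v}$ and $B_c(\lambda)\in\mathbb F^{v\times\rho}$ with the following property. For all $c,c'$, the product $A_c(\lambda)M_{c'}B_c(\lambda)$ is a polynomial in $\lambda$ of degree at most $4s$, with constant term $\mathbf 1[c=c']\cdot\mathrm{Id}_\rho$.*

*Proof.* Identify $\mathbb F^v$ with the homogeneous polynomials of degree $D$ in $x_1,\dots,x_r$. A polynomial $P(x,\xi)=\sum P_{\beta\alpha}x^\beta\xi^\alpha$, with $|\alpha|=|\beta|=s$, acts on this space as the differential operator $\sum P_{\beta\alpha}x^\beta\partial^\alpha$.

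Identify $[\mu]$ with the grid of tuples

$$c=(a_1,\dots,a_{r-1},b_2,\dots,b_{r-1})\in\{0,\dots,\sigma-1\}^{2r-3}.$$

Complete each tuple to vectors $a,b\in\mathbb F^r$ by setting $a_r=b_1=1$ and $b_r=-\sum_{j<r}a_jb_j$. Then $\langle a,b\rangle=0$.

The Lagrange polynomial of a grid point $c'$ has degree below $\sigma$ in each variable. So it has degree at most $s$ in the $a$'s and at most $s$ in the $b$'s. Homogenizing with $\xi_r$ and $x_1$ gives a polynomial $P_{c'}$ of the form above with $P_{c'}(b,a)=\mathbf 1[c=c']$. Let $M_{c'}$ be its operator.

Fix $c$. Since $\langle a,b\rangle=0$, there are linear coordinates $y=Tx$ with $y_1=\langle a,x\rangle$ and $Tb=(0,\dots,0,1)$. In these coordinates $M_{c'}$ is the operator of $P_{c'}(T^{-1}y,T^\top\xi)$. Its coefficient at $N:=y_r^s\,\partial_{y_1}^s$ is therefore $P_{c'}(b,a)$.

Let $\Gamma(\lambda)$ multiply each monomial $y^m$ by $\lambda^{m_1-m_r}$. Conjugation by $\Gamma(\lambda)$ multiplies $y^\beta\partial_y^\alpha$ by $\lambda^{(\beta_1-\beta_r)-(\alpha_1-\alpha_r)}$. This exponent lies in $[-2s,2s]$, and it equals $-2s$ only for $N$. Thus

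$$\lambda^{2s}\,\Gamma(\lambda)M_{c'}\Gamma(\lambda)^{-1}$$

is a polynomial of degree at most $4s$ with constant term $\mathbf 1[c=c']\,N$.

Since $q>D$, the operator $N$ sends the $\rho$ monomials divisible by $y_1^s$ to nonzero multiples of distinct monomials. Hence there are $A,B$ with $ANB=\mathrm{Id}_\rho$. Take $A_c(\lambda)=\lambda^{2s}A\Gamma(\lambda)$ and $B_c(\lambda)=\Gamma(\lambda)^{-1}B$. ∎

Next we take tensor powers and remove $\lambda$ by interpolation, as Bini [Bin80] did for matrix multiplication.

**Claim 6 (A short product for every predicate).** *Let $F:[\mu]^d\to\{0,1\}$ and $h=2d+3$. There are matrices $G_1(e),\dots,G_h(e)$ such that*

$$G_h(e)\cdots G_1(e)=F(e)\,\mathrm{Id}_\ell\qquad\text{for all }e\in[\mu]^d.$$

*Each $G_j$ depends on at most one coordinate of $e$. Its dimensions do not depend on $e$ and are at most $4(4sd+1)\ell$.*

*Proof.* Put $M=\sum_{e'}F(e')\,M_{e'_1}\otimes\dots\otimes M_{e'_d}$. By Claim 5,

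$$\Big(\bigotimes_{\kappa=1}^dA_{e_\kappa}(\lambda)\Big)\,M\,\Big(\bigotimes_{\kappa=1}^dB_{e_\kappa}(\lambda)\Big)$$

is a polynomial of degree at most $4sd$ with constant term $F(e)\,\mathrm{Id}_\ell$. The field has at least $2D\ge4sd+1$ nonzero elements. So the constant term is a fixed linear combination of the values at $4sd+1$ fixed nonzero points $\lambda$.

Apply this combination to a vector as follows.

1. Make one copy of the vector for each $\lambda$.
2. Apply $B_{e_\kappa}(\lambda)$ in tensor factor $\kappa$, one factor at a time.
3. Apply $M$ to every copy.
4. Apply $A_{e_\kappa}(\lambda)$, again one factor at a time.
5. Take the linear combination.

These are $2d+3$ linear maps. Their dimensions are at most $(4sd+1)v^d$, and (5) finishes the proof. ∎

We randomize this product in the manner of private computation for branching programs [FKN94]. Let $u_0\in\mathbb F^\ell$ be a value to be disclosed. Let $u_1,\dots,u_{h-1}$ be independent uniform vectors of the intermediate dimensions, and let $u_h=0$. Put

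$$z_j(e)=u_j-G_j(e)\,u_{j-1},\qquad j=1,\dots,h.$$

For fixed $e$ and $u_0$, the tuple $(z_1,\dots,z_{h-1})$ is uniform. By telescoping,

$$\sum_{j=1}^hG_h(e)\cdots G_{j+1}(e)\,z_j(e)=-F(e)\,u_0.$$

So $(z_1(e),\dots,z_h(e))$ determines $u_0$ if $F(e)=1$, and is independent of $u_0$ if $F(e)=0$.

Assign each $j$ to a coordinate $\kappa$ such that $G_j$ depends only on $e_\kappa$. Let $Z_{\kappa,c}$ list the vectors $z_j$ assigned to $\kappa$, computed with $e_\kappa=c$.

It remains to distribute these messages, for which we use a standard type of reduction (compare [ABFNP19]). Let the slice have level $k\ge1$. Partition the parties into groups $W_1,\dots,W_d$ of size at most $\log\mu$, and label the subsets of each group by distinct elements of $[\mu]$. A set $I$ of parties then has the index $e(I)=(I\cap W_\kappa)_\kappa$. Choose $F$ so that a $k$-set $I$ is authorized exactly when $F(e(I))=1$.

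For each $\kappa$ and each $T\subseteq W_\kappa$ that is the trace of some $k$-set on $W_\kappa$, share $Z_{\kappa,T}$ with fresh randomness under the rule

$$T\subseteq I\quad\text{and}\quad|I\setminus W_\kappa|\ge k-|T|.$$

To do so, split the message into $|T|+1$ random summands. Give one to each member of $T$, and share the last among the parties outside $W_\kappa$ by Shamir's scheme. Omit the last summand if $|T|=k$.

For $|I|=k$ the rule holds exactly when $T=I\cap W_\kappa$. Thus a $k$-set $I$ obtains the vectors $z_j(e(I))$ and no further information about $u_0,\dots,u_{h-1}$. It learns $u_0$ if it is authorized, and nothing about $u_0$ otherwise.

Finally, write the secret as $u_0+u'$ with $u_0$ uniform. Share $u_0$ as above and $u'$ with threshold $k$. If $k<w$, also share the secret itself with threshold $k+1$. This realizes the slice.

There are at most $d\mu$ messages, each of length at most $4h(4sd+1)\ell$. Sharing them multiplies the length by $O(w)$. The shares and the randomness therefore have total length $\mathrm{poly}(w)\,\ell$, and (5) gives the bound on $\ell$. ∎

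## VI. Conclusion

In the range of Corollary 1, a single spoiling makes min-entropy obey the chain rule, up to a vanishing fraction of the source length, in almost every order. For some sources this fraction decays only polylogarithmically in the block length, and for some sources covering every order costs a constant fraction.

Three questions remain open. The exponent of $\log n$ for random orders lies between $1/2$ and a large constant, and we have not determined it. For $\log n\le t\le n$, we do not know whether covering every order costs $\Omega(tn)$; Theorem 3 gives this up to polylogarithmic factors. Finally, our spoiling uses the conditional probabilities of the source, and we make no claim that it can be computed efficiently.
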